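# Calibrated How Accurately?

Claude

*Autonomous unpublished manuscript*

## Minimax Limits of Conformal Calibration Under Sustained Policy Shift

### Abstract

A sustained change of policy can make two state occupancies nearly singular, even under stable dynamics and a small action-propensity ratio. Weighted conformal calibration with the exact ratio then returns infinite sets. We determine how accurately a fixed world model can still be calibrated. For contracting dynamics, state-independent action laws, and a Lipschitz score with bounded target density, the minimax coverage error from $n$ episodes has order

$$
\max\Big\{n^{-\theta/(1+\theta)},\ \big(n\,(\log n)^{3/(2\sigma)}\big)^{-\ell/(\ell+\mu)}\Big\}.
$$

Here $\ell$ is the contraction rate, and $\theta,\mu,\sigma$ are explicit in $\ell$ and the two policies. The bounds match up to constants, except for a factor $\log^2 n$ when the two exponents coincide. The second term does not arise for Lipschitz averages of the score, and its logarithm is the Bramson correction from branching random walks. We also find the best exponent available to pre-outcome weights, whether exact, learned, or clipped. It is strictly suboptimal precisely when $\sigma>1$ and the propensity ratio is nonconstant under the target policy.

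## 1 Introduction

An exact likelihood ratio can be useless for calibration. Mittal and Gupta (2026) factor the ratio of a policy intervention into occupancy and propensity terms. They bound the coverage lost by any pre-outcome weight through the total variation between the target and the reweighted source. Their Appendix A shows that laws close in transport distance can remain separated in total variation. It also gives a second coverage bound, for Lipschitz scores under anti-concentration.

Stable dynamics produce this separation. A contracting system can store old actions in the fine digits of its state. Those digits reveal which policy was run, although they barely move a Lipschitz score. We ask how far reweighting and transport can go together, and whether weighted conformal calibration reaches that limit.

We find two obstructions. A small displacement of the score can be hidden in outcome noise. Separately, a set of action histories that is absent from the calibration sample can place its scores just above or just below the target quantile. Anti-concentration limits the target mass of such a set at every scale. This limit becomes a barrier for the random walk of log-weights and produces the factor $(\log n)^{3/(2\sigma)}$.

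These two obstructions determine the minimax rate (Result 8). The matching rule splits the coverage indicator into scales and weights each scale differently. A single weight per episode cannot always attain this rate (Result 9).

## 2 Stable dynamics do not preserve overlap

An episode has $H$ steps. States lie in a metric space of diameter at most one, and

$$
S_{k+1}=\Phi(S_k,a_k,\xi_k),\qquad R=g(S_H,a_H,\xi_H).
$$

The real number $R$ is the score of the fixed model's prediction at the last step. The disturbances $\xi_k$ are i.i.d. and independent of $S_1$; we collect them and $S_1$ in $\xi$. Actions are i.i.d. and independent of $\xi$, with known laws $\pi_P$ under the source $P$ and $\pi_Q$ under the target $Q$. They may be commands to a fixed feedback controller contained in $\Phi$.

We assume $\pi_Q\ne\pi_P$, that $w=d\pi_Q/d\pi_P$ exists, and that

$$
\Lambda(u)=\log \mathbb E_{\pi_Q}w^u<\infty\qquad\text{for all }u\ge0 .
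$$

Fix $\lambda\in(0,1)$ and $\kappa>0$. The class $\mathcal M$ contains the systems for which

- $\Phi$ and $g$ are $\lambda$-Lipschitz in the state, for each action and disturbance;
- the target distribution function $F(t)=Q(R\le t)$ is $\kappa$-Lipschitz.

Any other Lipschitz constant for $g$ reduces to this one by rescaling the score.

We observe $n$ independent source episodes, each with a log $X_i$ of states and actions and a score $R_i$. A *rule* returns a radius $\widehat q\in[-\infty,\infty]$. It may also use randomization and unlimited unlabeled logs from both policies, including the query's log. For a fixed $\alpha\in(0,1)$, its error is

$$
\operatorname{err}(\widehat q)=\mathbb E\,\big|F(\widehat q)-(1-\alpha)\big| .
$$

For a radius that ignores the query, this is the expected error of the realized target coverage. In general it measures, in probability units, the distance from the radius to the target quantile.

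### 2.1 Old actions remain visible

Number the actions backward, so that $A_1=a_H$, $A_2=a_{H-1}$, and so on. Let $W_j=\prod_{i\le j}w(A_i)$, and let $\mathcal F_j$ be generated by $\xi,A_1,\dots,A_j$. Contraction gives, for $j\ge1$,

$$
|R-R'|\le\lambda^j\quad\text{for two episodes sharing }\xi,A_1,\dots,A_j. \tag{1}
$$

Conversely, every function of the actions and $\xi_H$ that satisfies (1) is the score of a *shift register*. Its state lists the previous $H-1$ actions, most recent first. Distinct lists with a longest common prefix of length $j$ are at distance $\lambda^j$. All our lower bounds use this system, so they hold with the state dynamics, both occupancies, and the exact ratio known. Appendix A gives a finite-dimensional linear version.

In the shift register, the state–action ratio is $W_H$. Under $Q$ it tends to infinity with $H$, while the $n$ calibration weights have total mean $n$. For fixed $n$, oracle weighted conformal calibration therefore returns an infinite radius with probability tending to one.

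### 2.2 The exponents

Put $\ell=\log(1/\lambda)$. The function $\Lambda$ is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(u)\ge u\,\mathrm{KL}(\pi_Q\|\pi_P)$. Define $\theta\in(0,1)$ and $\mu>0$ by

$$
\Lambda(\theta)=(1-\theta)\ell,\qquad \mu=\inf_{u>0}\frac{\Lambda(u)+\ell}{u}.
$$

Let $\sigma$ be the minimizer, with $\sigma=\infty$ and $1/\sigma=0$ if there is none. The derivative of the quotient has the sign of $u\Lambda'(u)-\Lambda(u)-\ell$, which is negative exactly for $u<\sigma$.

If $\sigma<\infty$, then $w$ is nonconstant under $\pi_Q$, $\mu=\Lambda'(\sigma)$, and $\sigma\mu=\Lambda(\sigma)+\ell$. If $\sigma=\infty$, then $e^\mu=\operatorname{ess\,sup}w$. In that case, letting $u\to\infty$ in $\mathbb E_{\pi_Q}(we^{-\mu})^u\ge\lambda$ gives $\pi_Q(w=e^\mu)\ge\lambda$. In both cases $\ell/\mu<\sigma$. We set

$$
\omega_j=e^{\mu j}(1+j)^{-3/(2\sigma)},\qquad
\varepsilon_n=\max\Big\{n^{-\frac{\theta}{1+\theta}},\ \big(n(\log n)^{\frac{3}{2\sigma}}\big)^{-\frac{\ell}{\ell+\mu}}\Big\}.
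$$

Throughout, $n\ge n_0$ and $H\ge(\log n)/\ell$. The threshold $n_0$ and the positive constants $c,C$ depend only on $\pi_P,\pi_Q,\lambda,\kappa,\alpha$.

## 3 Anti-concentration limits the weight near a threshold

We first bound the cost of stopping a product of propensities.

**Lemma 1 (Stopped weights).** *For an infinite action sequence and $z\in(0,1)$, let $Z_k=zW_k\lambda^{-k}$ and $\tau(z)=\min\{k:Z_k\ge1\}$. Then*

$$
cz^\theta\le\mathbb E_Q\lambda^{\tau(z)}\le z^\theta,\qquad z\,\mathbb E_QW_{\tau(z)}\le Cz^\theta .
$$

*Proof.* Draw actions from the probability law $\lambda^{1-\theta}w^\theta\pi_Q$, with expectation $\widetilde{\mathbb E}$. Its density with respect to $Q$ on $\mathcal F_k$ is $\lambda^k(Z_k/z)^\theta$. The walk $\log Z_k$ has positive drift under both laws, so $\tau=\tau(z)$ is finite and

$$
\mathbb E_Q\lambda^\tau=z^\theta\,\widetilde{\mathbb E}Z_\tau^{-\theta},\qquad
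z\,\mathbb E_QW_\tau=z^\theta\,\widetilde{\mathbb E}Z_\tau^{1-\theta}.
$$

Since $\widetilde{\mathbb E}(w/\lambda)^{1-\theta}=e^{\Lambda(1)}$, we have

$$
\widetilde{\mathbb E}Z_\tau^{1-\theta}\le e^{\Lambda(1)}\sum_{k\ge0}\widetilde{\mathbb E}[Z_k^{1-\theta};Z_k<1]\le C\sum_{i\ge0}e^{-(1-\theta)i}\le C.
$$

The middle step uses that a transient walk spends bounded expected time in any unit interval. Finally, $Z_\tau\ge1$ and Jensen's inequality give $c\le\widetilde{\mathbb E}Z_\tau^{-\theta}\le1$. ∎

The histories that can still bring the score to a given threshold form nested events of target mass $O(\lambda^j)$. We now show that $\omega_j$ is the largest scale of weight that such events can carry.

When $\sigma<\infty$, let $\widetilde Q$ draw actions from $w^\sigma e^{-\Lambda(\sigma)}\pi_Q$, and use $\widetilde{\mathbb E}$ for this law in the rest of the section. Under $\widetilde Q$, the process $L_j=\sigma(\log W_j-\mu j)$ is a centered random walk with finite positive variance, and

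$$
dQ/d\widetilde Q=\lambda^je^{-L_j}\quad\text{on }\mathcal F_j. \tag{2}
$$

Every such walk satisfies the following estimates (Aïdékon and Shi 2010, display (A.3) and Lemmas A.1 and A.3). For $y,z\ge0$ and $k\ge0$,

$$
\Pr\big(\min_{i\le k}L_i\ge-y\big)\le \frac{C(1+y)}{\sqrt{1+k}}, \tag{3}
$$

$$
\Pr\big(\min_{i\le k}L_i\ge-y,\ L_k+y\in[z,z+1]\big)\le C\min\Big\{1,\frac{1+y}{\sqrt{1+k}}\Big\}\frac{1+z}{1+k}. \tag{4}
$$

There is also a constant $D>0$ such that, for large even $m$ and $x=\frac32\log(1+m)$,

$$
\Pr\big(\min_{i\le m/2}L_i\ge0,\ \min_{m/2<i\le m}L_i\ge x,\ L_m\le x+D\big)\ge ce^{-x}. \tag{5}
$$

**Proposition 2 (Weight on nested events).** *Let $E_0\supseteq\dots\supseteq E_j$ satisfy $E_i\in\mathcal F_i$ and $Q(E_i)\le M\lambda^i$, where $M\ge1$. For $0<r<\sigma$,*

$$
\mathbb E_Q[W_j^r;E_j]\le C_rM\lambda^j\omega_j^r .
$$

*Proof.* If $\sigma=\infty$, then $W_j\le\omega_j$ and the claim is immediate. Let $\sigma<\infty$. Intersecting every $E_i$ with one independent event of probability $1/M$ reduces to $M=1$. By (2),

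$$
\widetilde{\mathbb E}[e^{-L_i};E_i]\le1,\qquad\text{so}\qquad\widetilde Q(E_i,\ L_i\le-y)\le e^{-y}. \tag{6}
$$

We first bound $\widetilde Q(E_h)$. Let $p_i=\widetilde Q(E_i,\ L_i=\min_{k\le i}L_k)$ and $y=2\log(1+i)$. The part with $L_i\le-y$ is at most $e^{-y}$. On the remainder, the reversed walk $L_{i-k}-L_i$ stays nonnegative and ends in $[0,y]$. By (4),

$$
p_i\le(1+i)^{-2}+C(1+y)^2(1+i)^{-3/2}\le C(1+i)^{-5/4}.
$$

Splitting at the time of the minimum and using (3), we obtain

$$
\widetilde Q(E_h)\le C\sum_{i\le h}p_i(1+h-i)^{-1/2}\le C(1+h)^{-1/2}. \tag{7}
$$

Now put $x=\frac32\log(1+j)$ and $h=\lfloor j/2\rfloor$. We claim that, for integers $z\ge0$,

$$
\widetilde Q\big(E_j,\ L_j+x\in[z,z+1]\big)\le C(1+z)e^{-x}. \tag{8}
$$

Consider paths that stay at or above $-x$ on $[h,j]$. Conditioning on $\mathcal F_h$ and using (4) and (7) bounds their contribution by $C(1+z)(1+j)^{-3/2}$, as required.

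Every other path attains its minimum over $[h,j]$ at a time $i$ with $L_i+x\in[-y-1,-y)$, for an integer $y\ge0$. This event and $E_i$ have joint probability at most $e^{-x-y}$, by (6). The walk then stays at or above $L_i$ and gains between $y+z$ and $y+z+2$. By (4), these paths contribute at most

$$
C\sum_{i\le j}\sum_{y\ge0}e^{-x-y}\frac{1+y+z}{(1+j-i)^{3/2}}\le C(1+z)e^{-x}.
$$

This proves (8).

With $s=r/\sigma<1$, equation (2) gives

$$
\mathbb E_Q[W_j^r;E_j]=\lambda^je^{r\mu j}\,\widetilde{\mathbb E}[e^{-(1-s)L_j};E_j].
$$

On $L_j<-x$, the last expectation is at most $e^{-sx}$, by (6). On $L_j\ge-x$, (8) bounds it by $C\sum_z(1+z)e^{(1-s)(x-z)-x}\le C_re^{-sx}$. We conclude because $e^{r\mu j-sx}=\omega_j^r$. ∎

**Proposition 3 (The weight scale is attained).** *For large even $m$ there are $1=f_0\ge f_1\ge\dots\ge f_m\ge0$, with $f_j$ a function of $A_1,\dots,A_j$, such that*

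$$
\mathbb E_Qf_j\le C\lambda^j\ \ (j\le m),\qquad \mathbb E_Qf_m\ge c\lambda^m,\qquad \mathbb E_Pf_m\le C\lambda^m/\omega_m .
$$

*Proof.* If $\sigma=\infty$, put $\rho=\pi_Q(w=e^\mu)\ge\lambda$ and take $f_j=(\lambda/\rho)^j\mathbf 1\{w(A_i)=e^\mu\text{ for all }i\le j\}$. All three bounds hold with constant one.

Otherwise put $x=\frac32\log(1+m)$. Let $f_j$ indicate that, at each $i\le j$, we have $L_i\ge-D$ if $i<m/2$ and $L_i\ge-x-D$ if $i\ge m/2$. For $j<m/2$, (2) gives $\mathbb E_Qf_j\le e^D\lambda^j$. For $j\ge m/2$, we apply (3) to the first $\lfloor m/4\rfloor$ steps and (4) to the rest:

$$
\widetilde Q\big(f_j=1,\ L_j+x+D\in[z,z+1]\big)\le C(1+z)e^{-x}.
$$

Multiplying by $\lambda^je^{x+D-z}$ and summing over $z$ gives the first bound.

Apply (5) to the reversed walk $L_{m-i}-L_m$. Its event implies $f_m=1$ and $L_m\le-x$, so (2) gives the second bound. Finally, $W_m\ge c\,\omega_m$ where $f_m=1$. Hence $\mathbb E_Pf_m=\mathbb E_Q[f_m/W_m]\le C\lambda^m/\omega_m$. ∎

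## 4 Calibrating one scale at a time

Set $\varepsilon=\varepsilon_n$, $T=n\varepsilon$, and $J=\lceil\log(1/\varepsilon)/\ell\rceil$. For large $n$, the definition of $\varepsilon_n$ gives $T>1$, $2J\le H$, and

$$
\lambda\varepsilon<\lambda^J\le\varepsilon,\qquad T^{-\theta}\le\varepsilon,\qquad\omega_J\le CT. \tag{9}
$$

Let $\psi_j$ equal one on $(-\infty,0]$, vanish on $[\lambda^j,\infty)$, and interpolate linearly. Put $\varphi_0=\psi_0$ and $\varphi_j=\psi_j-\psi_{j-1}$. Each $\varphi_j$ is $\lambda^{-j}$-Lipschitz, with $|\varphi_j|\le1$ and $\int|\varphi_j'|\le2$. For $j\ge1$ it is supported in $[0,\lambda^{j-1}]$.

At scale $j$, an episode receives the weight

$$
V_j=W_{\tau_j}\mathbf 1\{W_j<T\},\qquad \tau_j=\min\{k\ge j:W_k\ge T\lambda^{k-j}\}\wedge(j+J).
$$

Writing $V_{j,i}$ for its value on episode $i$, we estimate $F$ by

$$
\widehat F(t)=\frac1n\sum_{i=1}^n\sum_{j=0}^JV_{j,i}\,\varphi_j(R_i-t).
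$$

For the analysis, take $r=\theta$ if $\theta\mu\le\ell$. Otherwise take the midpoint $r$ of $(\ell/\mu,\min\{\theta,\sigma\})$. In both cases $r\le\theta$ and $r<\sigma$. Define

$$
b_j=\lambda^j\big((\omega_j/T)^r+\varepsilon\big),\qquad B=\Big(\sum_{j=0}^J\sqrt{b_j}\Big)^2\ge\varepsilon .
$$

By (9), the term $\lambda^j(\omega_j/T)^r$ is at most $\varepsilon e^{-(\ell-\theta\mu)j}$ in the first case. In the second case it is at most $C\varepsilon e^{-(r\mu-\ell)(J-j)}(1+J-j)^{3/2}$. Therefore

$$
B\le C\varepsilon\quad\text{if }\theta\mu\ne\ell,\qquad B\le C\varepsilon\log^2n\quad\text{if }\theta\mu=\ell. \tag{10}
$$

**Lemma 4 (Bias and local fluctuation).** *For every system in $\mathcal M$, every $t$, and every nonempty interval $I$,*

$$
|\mathbb E\widehat F(t)-F(t)|\le CB,\qquad
\mathbb E\sup_{t\in I}|\widehat F(t)-\mathbb E\widehat F(t)|^2\le C\big(\varepsilon+Q(R\in I)\big)B .
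$$

*Proof.* Start from a target episode. Let $R^{(j)}$ be its score after the actions $A_i$ with $i>\tau_j$ are redrawn from $\pi_P$. Changing measure on each event $\{\tau_j=k\}$ gives, for bounded $h$,

$$
\mathbb E_P[V_jh(R)]=\mathbb E_Q[h(R^{(j)});W_j<T],\quad
\mathbb E_P[V_j^2h(R)]=\mathbb E_Q[W_{\tau_j}h(R^{(j)});W_j<T]. \tag{11}
$$

Let $R_j^\circ$ be the score after the actions $A_i$ with $i>j$ are replaced by one fixed action. Put $K=2/(\lambda(1-\lambda))$, let $E_0$ be the whole space, and set

$$
E_j=\{\operatorname{dist}(R_j^\circ,I)\le K\lambda^j\}\in\mathcal F_j\qquad(1\le j\le J).
$$

By (1), each of $R$, $R^{(j)}$, and $R_{j+1}^\circ$ is within $\lambda^j$ of $R_j^\circ$. The events are therefore nested, since $K\lambda+1\le K$. Anti-concentration and (9) give

$$
Q(E_j)\le Q(R\in I)+2\kappa(K+1)\lambda^j\le M\lambda^j,\qquad M=C\big(1+Q(R\in I)/\varepsilon\big)\ge1.
$$

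Let $N_0=\mathbb R$ and $N_j=\{y:\operatorname{dist}(y,I)\le\lambda^{j-1}\}$. For $t\in I$, the function $\varphi_j(\cdot-t)$ vanishes outside $N_j$. If $R$ or $R^{(j)}$ lies in $N_j$, then $E_j$ occurs, since $1+1/\lambda\le K$.

Put $U_j=\min\{1,W_j/T\}^\theta+\lambda^J$. Proposition 2 and $r\le\theta$ give $\mathbb E_Q[U_j;E_j]\le CMb_j$. Given $\mathcal F_j$ with $W_j<T$, the time $\tau_j-j$ is distributed as $\tau(W_j/T)\wedge J$. If the boundary is not reached, then $W_{\tau_j}<T\lambda^J$. Lemma 1 thus gives, on $\{W_j<T\}$,

$$
\mathbb E_Q[\lambda^{\tau_j-j}\mid\mathcal F_j]\le U_j,\qquad \mathbb E_Q[W_{\tau_j}\mid\mathcal F_j]\le CTU_j. \tag{12}
$$

For the bias, take $I=\{t\}$. Since $\tau_j\ge1$, (1) gives

$$
|\varphi_j(R^{(j)}-t)-\varphi_j(R-t)|\le\lambda^{\tau_j-j}\mathbf 1_{E_j}.
$$

On $\{W_j\ge T\}$ we use $|\varphi_j(R-t)|\le U_j\mathbf 1_{E_j}$. By (11) and (12), the bias at scale $j$ is at most $Cb_j$. Moreover, $\sum_j\varphi_j=\psi_J$, and $\mathbb E_Q\psi_J(R-t)$ is within $\kappa\varepsilon$ of $F(t)$. This proves the first claim.

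For the fluctuation, put $V_j'=V_j\mathbf 1\{R\in N_j\}$. Equations (11) and (12) give $\mathbb E_P(V_j')^2\le CTMb_j$. We have $\varphi_j(R-t)=-\int\varphi_j'(x)\mathbf 1\{R\le t+x\}\,dx$. Uniformly in $t\in I$, the centered contribution of scale $j$ is therefore at most

$$
2\sup_x\Big|\frac1n\sum_iV_{j,i}'\mathbf 1\{R_i\le x\}-\mathbb E_P[V_j';R\le x]\Big| .
$$

Symmetrize, sort the scores, and apply Doob's $L^2$ inequality to the signed partial sums. The displayed quantity has $L^2$ norm at most $8\sqrt{\mathbb E_P(V_j')^2/n}\le C\sqrt{\varepsilon Mb_j}$. Summing these norms proves the second claim. ∎

**Proposition 5 (Upper bound).** *There is a query-independent radius such that, on all of $\mathcal M$, $\operatorname{err}(\widehat q)\le CB$ and the marginal target coverage is at least $1-\alpha$.*

*Proof.* First take $\widehat q=\inf\{t:\widehat F(t)\ge1-\alpha\}$. The function $\widehat F$ is continuous and vanishes far to the left. Let $y\ge CB$ be at least twice the bias bound.

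If $F(\widehat q)>1-\alpha+y$, then $\widehat F(t)<1-\alpha$ at a fixed $t$ with $F(t)=1-\alpha+y$. By Lemma 4 and Chebyshev's inequality, this has probability at most $C\varepsilon B/y^2\le CB/y$.

If $F(\widehat q)<1-\alpha-y$, then $\widehat q$ lies in one of the intervals

$$
I_k=\{t:2^ky<1-\alpha-F(t)\le2^{k+1}y\},\qquad k\ge0.
$$

At that point, $\widehat F-\mathbb E\widehat F\ge2^{k-1}y$. Since $Q(R\in I_k)\le2^ky$, Lemma 4 bounds the total probability by $\sum_kCB/(2^ky)$.

Thus the coverage error exceeds $y$ with probability at most $CB/y$. Run the rule on three disjoint thirds of the sample, with the same $T$ and $J$, and take the median radius. The tail becomes $C(B/y)^2$, so the expected error is at most $C_0B$. The constant $C_0$ does not depend on the nominal level. Running at level $\alpha-C_0B$ gives $\mathbb EF(\widehat q)\ge1-\alpha$ and error at most $2C_0B$. ∎

## 5 No rule calibrates faster

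Nested functions such as those in Proposition 3 can be built into a score.

**Lemma 6 (Hiding mass at the quantile).** *Let $1=f_0\ge\dots\ge f_m\ge0$, where $m\le H$, $f_j$ depends on $A_1,\dots,A_j$, and $\mathbb E_Qf_j\le M\lambda^j$. Put*

$$
\eta=\tfrac12\min\{\alpha,\,1-\alpha,\,\kappa(1-\lambda)/M\},\qquad\delta=\tfrac12\eta\,\mathbb E_Qf_m .
$$

*The shift register has two coupled scores $R^+$ and $R^-$, both defining systems in $\mathcal M$, with $F_\pm(0)=1-\alpha\mp\delta$. Given the actions, $R^+\ne R^-$ with probability $\eta f_m$, and $R^+\le0$ with probability $1-\alpha-\delta$.*

*Proof.* The last disturbance selects one of three cases. With probability $1-\alpha-\delta$, both scores equal a uniform point of $[-1-1/\kappa,-1]$. With probability $\alpha+\delta-\eta$, both equal a uniform point of $[1,1+1/\kappa]$. With probability $\eta$, we draw independent uniform $U,U'\in[0,1]$, set $\zeta=\max\{j\le m:U\le f_j\}$, and take

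$$
R^\pm=\begin{cases}\tfrac12\lambda^\zeta\big(\lambda+(1-\lambda)U'\big),&\zeta<m,\\[1mm] \pm\tfrac12\lambda^mU',&\zeta=m.\end{cases}
$$

Suppose two action sequences agree through $A_j$. Either they give the same $\zeta$, or both give $\zeta\ge j$ and scores in $[-\lambda^j/2,\lambda^j/2]$. Hence (1) holds. The pieces of the score law occupy intervals with disjoint interiors. Since $Q(\zeta=j)\le M\lambda^j$, the target density is at most $\max\{\kappa,2\eta M/(1-\lambda)\}=\kappa$. The remaining claims follow because $\zeta=m$ has conditional probability $f_m$. ∎

A radius $\widehat q\le0$ has error at least $\delta$ in system $+$. A radius $\widehat q\ge0$ has error at least $\delta$ in system $-$.

**Proposition 7 (Lower bound).** *Every rule has error at least $c\,\varepsilon_n$ on some shift-register system in $\mathcal M$.*

*Proof.* For the second term of $\varepsilon_n$, apply Lemma 6 to the functions of Proposition 3. Take the least even $m$ for which their bound $C\lambda^m/\omega_m$ is at most $1/(2n)$. Then $n\lambda^m/\omega_m\asymp1$, so $m\le H$ and

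$$
\lambda^m\asymp\big(n(\log n)^{3/(2\sigma)}\big)^{-\ell/(\ell+\mu)}.
$$

The two coupled data sets coincide with probability at least $1/2$. The two errors therefore sum to at least $\delta/2\ge c\lambda^m$.

For the first term, put $z=n^{-1/(1+\theta)}$, $\tau=\tau(z)$, and $f=\lambda^\tau\mathbf 1\{\tau\le H\}$. Sequences agreeing through $A_j$ either share $\tau\le j$ or both have $f\in[0,\lambda^j]$. With $N$ standard normal, the scores $R_0=N/\kappa$ and $R_1=N/\kappa+f$ thus define systems in $\mathcal M$. Lemma 1 gives

$$
\mathbb E_Qf\ge cz^\theta-\lambda^H\ge c'z^\theta,\qquad
\mathbb E_Pf^2\le\mathbb E_Q[\lambda^{2\tau}/W_\tau]\le z\,\mathbb E_Q\lambda^\tau\le1/n .
$$

The Kullback–Leibler divergence between the two data laws is at most $\kappa^2/2$. Their overlap is at least $\frac12e^{-\kappa^2/2}$, by the Bretagnolle–Huber inequality.

Choose $t$ with $F_0(t)+F_1(t)=2(1-\alpha)$. Since $0\le f\le1$, this point lies in a fixed compact interval, and so $F_0(t)-F_1(t)\ge c\,\mathbb E_Qf$. Every radius errs by at least half this gap in one of the two systems. The worst-case error is at least $cz^\theta=cn^{-\theta/(1+\theta)}$. ∎

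Propositions 5 and 7 and equation (10) give the rate.

**Result 8 (Minimax coverage error).** *If $\theta\mu\ne\ell$, then for all $n\ge n_0$ and $H\ge(\log n)/\ell$,*

$$
c\,\varepsilon_n\le\inf_{\widehat q}\ \sup_{\mathcal M}\ \operatorname{err}(\widehat q)\le C\varepsilon_n .
$$

*If $\theta\mu=\ell$, the same holds with upper bound $C\varepsilon_n\log^2n$. In both cases the upper bound is attained by a rule with marginal target coverage at least $1-\alpha$ whose only data are source actions and scores.*

## 6 Pre-outcome weights can lose a power of $n$

Call a rule *weighted* if

$$
\widehat q=\inf\Big\{t:\sum_iv_i\mathbf 1\{R_i\le t\}\ge1-\alpha\Big\},
$$

where the $v_i\ge0$ may depend on all available information except the scores. This class contains weighted conformal calibration with any exact, classifier-based, or clipped ratio, including the test-point mass. We do not require normalization, so it also contains every score-independent adjustment of the nominal level.

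**Result 9 (Limit of pre-outcome weighting).** *If $\sigma>1$, then*

$$
\inf_{\widehat q\ \mathrm{weighted}}\ \sup_{\mathcal M}\ \operatorname{err}(\widehat q)\asymp n^{-\ell/(2\ell+\Lambda(1))}.
$$

*This exceeds the minimax error by a positive power of $n$, unless $w$ is $\pi_Q$-almost surely constant. If $\sigma\le1$, a weighted conformal rule has error at most $Cn^{-\ell/(\ell+\mu)}$, which is minimax up to a power of $\log n$.*

*Proof.* For both upper bounds, put $u=\min\{\sigma,1\}$ and $\varepsilon=n^{-u\ell/(\Lambda(u)+(1+u)\ell)}$. Define $T$ and $J$ from this $\varepsilon$ as in Section 4, and use the conformal weight $v=\min\{W_J,T\}$. We have

$$
\mathbb E_Q\min\{1,W_J/T\}\le e^{J\Lambda(u)}T^{-u}\le C\varepsilon .
$$

Consequently $\mathbb E_P(W_J-v)\le C\varepsilon$ and $\mathbb E_Pv^2\le Cn\varepsilon^2$. By (1), $\mathbb E_P[W_J;R\le t]$ is within $\kappa\varepsilon$ of $F(t)$. At a query $x$, the conformal radius is at most $t$ exactly when

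$$
\frac1n\sum_iv(X_i)\big(\mathbf 1\{R_i\le t\}-(1-\alpha)\big)-\frac{(1-\alpha)v(x)}n\ge0 .
$$

The left side is within $C\varepsilon$ of $F(t)-(1-\alpha)$ in $L^2$. Chebyshev's inequality at points with $F(t)=1-\alpha\pm y$ bounds the error tail by $C\varepsilon^2/y^2$. Integration gives error at most $C\varepsilon$.

For the lower bound, let $\sigma>1$, $G_j=\lambda^jW_je^{-j\Lambda(1)}$, and $f_j=\min_{0\le i\le j}G_i$. Then

$$
\mathbb E_Qf_j\le\lambda^j,\qquad\mathbb E_Pf_m^2\le e^{-m(2\ell+\Lambda(1))}.
$$

Let $\mathbb E'$ draw actions from $we^{-\Lambda(1)}\pi_Q$. The walk $\log G_j$ then has drift $\Lambda'(1)-\Lambda(1)-\ell<0$, so $\sup_jG_j$ is finite almost surely. Reversing time gives

$$
\mathbb E_Qf_m=\lambda^m\,\mathbb E'\big[\min_{i\le m}G_i/G_m\big]=\lambda^m\,\mathbb E'\big[1/\max_{i\le m}G_i\big]\ge c\lambda^m .
$$

Apply Lemma 6. The two systems share their logs, so we may couple them with the same weights $v=(v_i)$. Put

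$$
\Sigma=\sum_iv_i\mathbf 1\{R_i^+\le0\},\qquad\Delta=\sum_iv_i\mathbf 1\{R_i^+\ne R_i^-\}.
$$

Both errors can be below $\delta$ only if $\Sigma<1-\alpha\le\Sigma+\Delta$. This is impossible when $v=0$.

Condition on the logs and on $v\ne0$. The indicators in $\Sigma$ are i.i.d. Bernoulli variables with parameter in $[\frac34(1-\alpha),1-\alpha]$. An independent copy $\Sigma'$ satisfies $\mathbb E(\Sigma-\Sigma')^2\ge c\|v\|_2^2$ and $\mathbb E(\Sigma-\Sigma')^4\le3\|v\|_2^4$. By the Paley–Zygmund inequality, there is $c_1>0$ such that any interval of length $c_1\|v\|_2$ contains $\Sigma$ with probability at most $1-c_1$.

The conditional mean of $\Delta$ is at most $\|v\|_2\big(\sum_if_m(X_i)^2\big)^{1/2}$. Markov's inequality and averaging over the logs give

$$
\Pr(\Delta>c_1\|v\|_2)\le\sqrt{n\,\mathbb E_Pf_m^2}\big/c_1.
$$

Take the least $m$ with $ne^{-m(2\ell+\Lambda(1))}\le c_1^4/4$; it is at most $H$. With probability at least $c_1/2$, one of the two errors is at least $\delta\ge cn^{-\ell/(2\ell+\Lambda(1))}$.

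It remains to compare exponents. The reciprocal of the minimax exponent is $1+\max\{1/\theta,\mu/\ell\}$, and that of the weighted exponent is $2+\Lambda(1)/\ell$. Since $\sigma\ne1$, we have $\mu<\ell+\Lambda(1)$. Convexity gives

$$
1/\theta=1+\Lambda(\theta)/(\theta\ell)\le1+\Lambda(1)/\ell,
$$

with equality exactly when $w$ is constant under $\pi_Q$. ∎

### 6.1 A Gaussian action shift has three regimes

Let the action laws be Gaussians with a common covariance, and put $x=\mathrm{KL}(\pi_Q\|\pi_P)/\ell$. Then $\Lambda(u)=\ell x\,u(1+u)$, $\sigma=x^{-1/2}$, and $\mu/\ell=x+2\sqrt x$. Coverage error $\varepsilon$ requires $\varepsilon^{-\nu+o(1)}$ episodes, with $\nu$ as follows.

| Shift strength | Best rule | Best weighted rule |
|---|---|---|
| $0<x\le\frac{3-\sqrt5}{2}$ | $\frac12\big(3+x+\sqrt{1+6x+x^2}\big)$ | $2+2x$ |
| $\frac{3-\sqrt5}{2}<x<1$ | $(1+\sqrt x)^2$ | $2+2x$ |
| $x\ge1$ | $(1+\sqrt x)^2$ | $(1+\sqrt x)^2$ |

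## 7 Relation to prior work

**Conformal calibration under shift.** The weighted construction is due to Tibshirani et al. (2019). Foffano et al. (2023) apply conformal methods to off-policy returns. Our regularity conditions adapt those in Appendix A.1 of Mittal and Gupta (2026), with anti-concentration imposed on the target law. For a known ratio, Isaev et al. (2026) and Pournaderi (2026) prove upper and lower calibration bounds at the scale $\sqrt{(1+\chi^2(Q\|P))/n}$. Wang and Goel (2026) treat unbounded ratios by clipping. In the shift register, $\chi^2$ is exponential in $H$, and clipping the exact ratio at any fixed level eventually discards almost all target mass. Result 8 is uniform in $H$.

**Off-policy estimation.** The closest result is that of Hu and Wager (2023), from whom we take the idea of weighting a recent window of actions. They prove the minimax rate $n^{-\ell/(2\ell+\log\|w\|_\infty)}$ for mean rewards, with $\ell$ a total-variation mixing rate. They allow feedback policies, so neither model contains the other. Our exponent is larger than theirs whenever $w$ is nonconstant under $\pi_Q$. Mehrabi and Wager (2024) treat heavy-tailed occupancy ratios. Weight truncation appears in Ionides (2008), and a geometrically decreasing cap on propensity products appears in Daley et al. (2023).

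**Multilevel smoothing and random walks.** Giles et al. (2015) combine smoothed indicators with multilevel estimation of distribution functions. Lemma 1 is a standard Wald change of measure. The $3/2$ correction is due to Bramson (1978), and for branching random walks to Addario-Berry and Reed (2009) and Hu and Shi (2009). The two-step barrier in Proposition 3 is the time reversal of the one used by Aïdékon and Shi (2010). To our knowledge, the new elements here are Proposition 2, the second term of the rate with its matching rule, and the separation in Result 9.

## 8 Discussion

Coverage can be harder to transport than an average. The scale-zero argument of Lemma 4, with $T=n^{1/(1+\theta)}$, estimates the target mean of any bounded Lipschitz function of the score at rate $n^{-\theta/(1+\theta)}$. When $\theta\mu>\ell$, no rule calibrates at that rate.

Over this class, better ratio estimation cannot improve the worst case. The lower bounds grant the exact occupancy ratio, and the optimal rule never uses it. The remaining improvement comes from letting an episode's weight depend on the distance between its score and the threshold.

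## 9 Limitations

The upper bounds require known, state-independent action laws, pathwise contraction with a known rate, and independent episodes that each supply one score. Exact marginal validity also uses $\kappa$. The lower bounds extend to every larger class of systems. They concern radii for a fixed score and do not address the size of arbitrary prediction sets. Logarithmic gaps remain at $\theta\mu=\ell$ and for weighted rules when $\sigma\le1$. We have not optimized constants or run experiments.

## Appendix A. A stable linear system realizes the lower bounds

Suppose there are $k$ actions, coded $0,\dots,k-1$. Choose $d$ with $\lambda^d\le1/(2k)$, and let $\Pi$ cyclically permute the coordinates of $\mathbb R^d$. Starting from zero, run

$$
S'=\lambda\Pi S+\frac{a}{2k}e_1 .
$$

In the supremum norm, this map contracts by $\lambda$, and its reachable set has diameter at most one. If two lists of past actions first differ at position $j+1$, then one coordinate of the resulting states differs by at least

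$$
\frac{\lambda^j}{2k}\Big(1-\frac{(k-1)\lambda^d}{1-\lambda^d}\Big)\ge\frac{\lambda^j}{4k}.
$$

A shift-register score divided by $4k$ is therefore $\lambda$-Lipschitz in the state at step $H$. It extends to all states with the same constant. The division multiplies the density bound by $4k$, and our lower bounds hold for every $\kappa>0$. Hence the lower bounds of Results 8 and 9 hold for this known linear system, with only the outcome mechanism unknown.
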